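# Shortlists, Geometric Tails, and the Optimal Allocation of Information Among Identical Alternatives

Claude

*Autonomous unpublished manuscript*

We consider single-stage Bayesian ranking and selection with identical normal priors. Measuring a subset of the alternatives equally is known to be better, in many cases, than measuring all of them equally. We ask whether the best such allocation is optimal, and we determine the form of every optimal allocation. It consists of a shortlist of equally measured alternatives, followed by a tail in which the $i$th alternative receives an amount of order $4^{-i}$. With a divisible budget, it is never optimal to ignore two alternatives. With $N$ indivisible measurements, prior variance $\sigma^2$, noise variance $\lambda$, and enough alternatives, the tail disappears at the sharp threshold $N\sigma^2/\lambda=(\log_4N)\log\log N$. Above this threshold every optimal allocation is equal on a subset, up to rounding, and below it none is. For large divisible budgets we also find the exact asymptotic loss from omitting the tail.

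*Key words:* value of information; ranking and selection; Bayesian design of experiments; nonconcavity; Gaussian maxima

## 1. Introduction

A decision maker must often divide an evaluation budget among candidates that cannot be told apart in advance. Examples include the following:

- A plant breeder assigns one season's field plots to new lines from the same cross.
- A retailer divides one day's traffic among untested page designs.
- An engineer divides one night's computing time among simulated configurations.

A common response is to draw up a shortlist, study its members equally, and disregard the other candidates. We call such an allocation *balanced*. This paper asks whether the best balanced allocation is the best allocation and, if it is not, what the best allocation looks like.

The question arises from Frazier and Powell (2010), who study the normal ranking and selection (R&S) model of Raiffa and Schlaifer (1968). They show that equal allocation over all alternatives would be optimal if the value of information were concave. Concavity fails, as it does in many information problems (Radner and Stiglitz 1984), and they find that a shortlist can do better. They compute the best length for the shortlist, but do not optimize over unbalanced allocations in this setting.

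The closest later work is Ramírez-Ruiz and Moreno-Bote (2022), who treat essentially the same model as a tradeoff between breadth and depth. Within the balanced class, they find that five alternatives are best for small budgets. They also obtain, from an extreme value approximation, a shortlist of about $B/\log B$ alternatives for a large normalized budget $B$. On numerical evidence, they conclude that balanced allocations are optimal among all allocations. Paes Leme et al. (2025) study the maximization of an expected Gaussian maximum under a constraint on total variance, which includes the small-budget limit of our problem. They give an approximation scheme based on the fact that small variances contribute little. Such an approximation does not identify the small entries of an optimizer.

We describe the exact optimizers, for any budget and any number of alternatives. For large budgets, we prove that they contain an equally measured shortlist of the predicted length. The conclusion that the other alternatives should be ignored, however, is false for a divisible budget. Those alternatives receive geometrically decreasing amounts, at a rate that depends on no parameter of the problem. For an indivisible budget, the conclusion holds on one side of a sharp threshold and fails on the other.

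Section 2 states the problem. Section 3 shows why ignoring two alternatives is wasteful, and §4 gives the main theorem. Section 5 derives the threshold for indivisible budgets, and §6 finds the size and value of the tail for divisible ones. Proofs that do not appear in the text are in the appendix.

## 2. The Homogeneous Ranking and Selection Problem

There are $M\ge2$ alternatives, whose unknown values are independent $\mathcal N(\mu,\sigma^2)$ random variables. A measurement reveals the value of one alternative with independent $\mathcal N(0,\lambda)$ noise. We take $n_i$ measurements of alternative $i$ and then select an alternative with the largest posterior mean. The value of this information is (Frazier and Powell 2010, §2)

$$
v(n)=\mathbb E\Big[\max_i\tilde\sigma(n_i)Z_i\Big],\qquad \tilde\sigma(n_i)^2=\frac{\sigma^2n_i}{\lambda/\sigma^2+n_i},\tag{1}
$$

where the $Z_i$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$.

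We maximize $v(n)$ subject to $\sum_in_i=N$. In the *integer problem*, $N$ and the $n_i$ are nonnegative integers, and we set $d=1$. In the *continuous problem*, the $n_i$ are nonnegative reals, and we set $d=0$. An allocation is *balanced* if its positive entries differ by at most $d$. We always label an optimal allocation so that $n_1\ge\dots\ge n_M$.

For $N>0$, define

$$
\rho=\sigma^2/\lambda,\qquad B=N\rho,\qquad \hat N=N\big(1+B\log(1+B)\big).
$$

The normalized budget $B$ is the total precision of the measurements divided by the prior precision. The continuous problem depends on the parameters only through $B$ and $M$, up to scaling. In the integer problem we assume throughout that $\rho\le\bar\rho$, where $\bar\rho\ge1$ is arbitrary but fixed. Constants may depend on $\bar\rho$, and on nothing else unless indicated. Logarithms without a subscript are natural.

## 3. Ignoring Two Alternatives

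We begin with an elementary observation.

**PROPOSITION 1.** *In the continuous problem, an allocation that leaves two alternatives unmeasured is not a local maximum of $v$.*

PROOF. Suppose that $k\le M-2$ alternatives are measured, and move an amount $\epsilon$ from one of them to an unmeasured alternative. Removing $\epsilon$ costs $O(\epsilon)$. With probability $2^{-k}$, all $k$ measured terms in (1) are negative. On this event, the newly measured alternative competes only with the value $0$ of an unmeasured one. Adding $\epsilon$ therefore gains at least $2^{-k}\varphi(0)\tilde\sigma(\epsilon)$, which has order $\sqrt\epsilon$. □

It is known that information can have infinite marginal value to a decision maker who is indifferent between two actions (Keppo et al. 2008, De Lara and Gossner 2020). Here the indifference arises with positive probability, namely whenever the whole shortlist disappoints. Lemma 3 of Frazier and Powell (2010) gives zero for the corresponding derivative with respect to $\tilde\sigma(n_i)$. Its proof treats a tie between two unmeasured alternatives as a null event, so that formula does not apply here.

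For a numerical illustration, which no proof uses, take $M\ge7$ and let $B\to0$. Balanced allocations on 3, 4, 5, and 6 alternatives give limiting values of $v/(\sigma\sqrt B)$ equal to 0.5128, 0.5229, 0.5231, and 0.5185. The proportions $25:25:25:25:1$ give 0.5240.

## 4. The General Case

Proposition 1 does not say how much the remaining alternatives should receive, or whether an optimal allocation has a shortlist at all. The following theorem answers both questions, for both the integer and continuous problems.

**THEOREM 1.** *There are constants $0<c<C$ such that every optimal allocation has an index $m\le\max(1,B)$, with $n_m>0$, for which the following hold.*

*(a) The first $m$ alternatives are measured equally: $n_1-n_m\le d$.*

*(b) For $m<i<M$,*

$$
c\hat N4^{-i}-d\;\le\;n_i\;\le\;C\hat N4^{-i}.
$$

*The upper bound also holds for $i=M$ when $m<M$.*

*(c) As $B\to\infty$, uniformly in the other parameters, $m\le(1+o(1))B/\log B$, and $m=(1+o(1))B/\log B$ whenever $m<M$.*

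We call the first $m$ alternatives the *shortlist* and the others the *tail*. When $B$ is large and $m<M$, each member of the shortlist receives about $\rho^{-1}\log B$ measurements. The next alternative receives a share that is exponentially small in $m$, so no alternative is studied at an intermediate depth. When $B$ is bounded, one may take $m=1$, and the geometric law describes the entire allocation.

The number 4 has a simple interpretation. A lightly measured alternative of rank $i$ matters mainly when those ranked ahead of it all disappoint, which has probability of order $2^{-i}$. Its contribution is then proportional to $2^{-i}\sqrt{n_i}$, and equating marginal values suggests $n_i\propto4^{-i}$.

The proof has three ingredients. A merging argument shows that only boundedly many small entries can be of comparable size. This yields a price for measurement effort that applies to finite changes, despite the lack of concavity and the integrality constraint. Finally, the marginal values of all measured alternatives are values of one common function, and we show that this function is strictly decreasing on the range occupied by the shortlist.

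## 5. The Integer Case

When measurements are indivisible, the tail ends where its entries fall below one.

**COROLLARY 1.** *In the integer problem, every optimal allocation measures*

$$
\max\{m,\ \min(M,\log_4\hat N)\}+O(1)
$$

*alternatives. If $B$ is bounded, this number is $\min(M,\log_4N)+O(1)$, with a constant depending on the bound.*

PROOF. Let $k\ge m$ be the number measured. If $k>m$, then $n_k\ge1$, and Theorem 1(b) gives $k\le\log_4\hat N+O(1)$. If $k+1<M$, then $n_{k+1}=0$, and Theorem 1(b) gives $k\ge\log_4\hat N-O(1)$. □

Thus, if a fixed total precision is divided into more and noisier measurements, the number of alternatives worth measuring is eventually limited only by $M$. The best balanced allocation, in contrast, keeps a shortlist of bounded length.

We can now say when restricting attention to balanced allocations loses nothing. Let

$$
B_c(N)=(\log_4N)\log\log N.
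$$

**COROLLARY 2.** *Fix $\epsilon\in(0,1)$. The following hold in the integer problem for all sufficiently large $N$.*

*(a) If $B\ge(1+\epsilon)B_c(N)$, every optimal allocation is balanced.*

*(b) If $B\le(1-\epsilon)B_c(N)$ and $M\ge\log_4N$, no optimal allocation is balanced.*

PROOF. For (a), we may assume $m<M$. Theorem 1(c) gives $m\ge(1+\epsilon/2)\log_4N$ and $\log(\hat N/N)=o(m)$. Hence $\hat N4^{-m}\to0$, and every tail entry is zero.

For (b), Theorem 1(c) and the bound $m\le\max(1,B)$ give $m\le(1-\epsilon/2)\log_4N$. Hence $\hat N4^{-m}\to\infty$ and $M-m\to\infty$. Fix $j$ with $C4^{-j}\le c/8$. By Theorem 1(b), both $n_{m+j}$ and $n_{m+1}-n_{m+j}$ tend to infinity. □

In particular, for fixed $\sigma^2$ and $\lambda$ and all large $N$, equal allocation on a subset is exactly optimal, up to rounding, for every $M$.

## 6. The Continuous Case

For large divisible budgets we can replace the constants in Theorem 1 by exact asymptotics for the tail as a whole. Let $v^*$ be the optimal value, and let $w_k$ be the value of equal allocation on $k$ alternatives. Define

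$$
\kappa_k=\max\Big\{\mathbb E\big[\max_{j\le k}x_jZ_j\big]:x\in\mathbb R_+^k,\ \sum_jx_j^2=1\Big\}.\tag{2}
$$

This is the zero-mean variance allocation problem of Paes Leme et al. (2025). For $k\ge2$ we have $\varphi(0)\le\kappa_k\le1/\sqrt2$. The lower bound follows from $x=(1,0,\dots,0)$, and the upper bound from $\max_jx_jZ_j\le(\sum_j(x_jZ_j^+)^2)^{1/2}$.

**THEOREM 2.** *In the continuous problem, let $B\to\infty$ along any sequence of instances and optimal allocations with $m<M$. Write $\kappa=\kappa_{M-m}$.*

*(a) If $m=M-1$, then eventually $n_M=0$.*

*(b) If $m\le M-2$, then*

$$
\frac1N\sum_{i>m}n_i\sim\frac{\kappa^2}{2}\,(B\log B)\,4^{-m},\qquad\frac{v^*-w_m}{v^*}\sim\frac{\kappa^2}{4}\,B\,4^{-m}.
$$

*Moreover, the vector $(\tilde\sigma(n_i))_{i>m}$, rescaled to unit length, attains the value $\kappa-o(1)$ in (2).*

*(c) Eventually $|m-m^*|\le1$ for every maximizer $m^*$ of $w_k$ over $1\le k\le M$.*

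Part (b) says that the tail of a large-budget problem asymptotically solves a small-budget problem. Together with (c), it also gives a guarantee for the procedure of Frazier and Powell (2010), which searches only over $w_1,\dots,w_M$. That search finds the length of the optimal shortlist to within one, and its relative loss against all allocations is exponentially small in that length.

## 7. Conclusion

Nonconcavity makes it optimal to treat identical alternatives unequally, but it does not by itself make it optimal to ignore many of them. An optimal allocation has an equally measured shortlist and a tail that decays as $4^{-i}$. Two or more alternatives are ignored only when this tail falls below the smallest available measurement, and Corollary 2 locates the point at which the whole tail does so.

For large budgets the tail is worth very little, so these results also justify shortlists in practice. We have not computed the constants in Theorem 1. For bounded $B$, we determine the optimal entries only up to constant factors, and finding the exact maximizer of (2) for general $k$ remains open.

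## Appendix. Proofs

We set $\sigma=1$ and work with $b_i=\rho n_i$, so that $\sum_ib_i=B$. Define

$$
s(b)=\sqrt{\frac b{1+b}},\qquad q(b)=b(1+b),\qquad s_i=s(b_i),\qquad V(b)=\mathbb E\big[\max_is_iZ_i\big].
$$

Let $\delta_0=d\rho$. An amount is *admissible* if it is a multiple of $\delta_0$ in the integer problem, or any nonnegative real in the continuous problem. A *step* $\delta$ is $\delta_0$ in the integer problem and an arbitrarily small positive number in the continuous problem. The constants $c$ and $C$ may change from line to line.

### Derivative Expressions

The function $s$ is concave, with $s'(b)=s(b)/(2q(b))=\tfrac12b^{-1/2}(1+b)^{-3/2}$. Hence, for $b>0$,

$$
\frac{\delta s(b)}{2q(b+\delta)}\le s(b+\delta)-s(b)\le\frac{\delta s(b+\delta)}{2q(b)},\tag{3}
$$

and, for $0\le b<b+\delta\le T$,

$$
\frac{\delta}{2(1+T)^{3/2}\sqrt{b+\delta}}\le s(b+\delta)-s(b)\le\frac{\delta}{\sqrt{b+\delta}}.\tag{4}
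$$

Let $W_i=\max_{j\ne i}s_jZ_j$ and $Q_i(x)=\mathbb P\{|W_i|\le x\}$.

**LEMMA 1.** *With the other coordinates fixed, the derivative of $V$ with respect to $s_i$, at $s_i=u>0$, is*

$$
h_i(u)=\mathbb E[\varphi(W_i/u)]=\int_0^\infty Q_i(uz)\,z\varphi(z)\,dz.
$$

*This derivative is positive, nondecreasing in $u$, and less than one. If $s_i>0$, setting $s_i$ to zero decreases $V$ by*

$$
\ell_i=\int_0^\infty Q_i(x)\Phi(-x/s_i)\,dx\le s_ih_i(s_i).
$$

*Finally, $V=\sum_{i:s_i>0}s_ih_i(s_i)$.*

PROOF. For real $w$, we have $\mathbb E[\max(uZ_i,w)]-w^+=\int_{|w|}^\infty\Phi(-x/u)\,dx$. Its derivative in $u$ is $\varphi(w/u)=\int_{|w|/u}^\infty z\varphi(z)\,dz$. Put $w=W_i$ and take expectations. The last assertion is Euler's identity, because $V$ is homogeneous of degree one in $(s_1,\dots,s_M)$ and continuously differentiable in the positive coordinates. □

**LEMMA 2.** *Fix $i$ and $u,A>0$, and partition the other indices into sets $U$ and $D$.*

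*(a) If $s_j>0$ for $j\in U$ and $\sum_{j\in U}u/s_j\le A$, then $h_i(u)\le C_A2^{-|U|}$.*

*(b) If $D$ is nonempty and $\sum_{j\in D}s_j\le Au$, then $h_i(u)\ge\varphi(2A)2^{-|U|-1}$.*

PROOF. For (a), the inequality $2\Phi(y)\le e^y$ for $y\ge0$ gives

$$
Q_i(uz)\le\prod_{j\in U}\Phi(uz/s_j)\le2^{-|U|}e^{Az}.
$$

Integrate against $z\varphi(z)$.

For (b), consider the event that $Z_j\le0$ for all $j\in U$ and $\sum_{j\in D}s_j|Z_j|\le2Au$. By independence and Markov's inequality, it has probability at least $2^{-|U|-1}$. On this event $|W_i|\le2Au$, because $D$ is nonempty. □

### Proof of Theorem 1

We first prove three more lemmas. The first shows that small entries of an optimal allocation cannot cluster.

**LEMMA 3.** *For each $T>0$ there are constants $J=J(T)$ and $A=A(T)$ with the following properties. An optimal allocation has at most $J$ entries in $(y/2,y]$ for each $0<y\le T$. Consequently, whenever $0<b_i\le T$,*

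$$
\sum_{j\ge i}b_j\le2Jb_i,\qquad\sum_{j>i}s_j\le As_i,\qquad\sum_{j<i:\,b_j\le T}\frac{s_i}{s_j}\le A.\tag{5}
$$

PROOF. Suppose that $k+3$ entries lie in $(y/2,y]$. Merge three of them into one, leaving two zeros. Let $a=s(y)$ and $\theta=\sqrt{(3+3T)/(2+3T)}>1$. The merged alternative has standard deviation at least $s(3y/2)\ge\theta a$.

Let $F$ be the distribution function of the maximum of the $M-3$ untouched terms. Because the new allocation has a zero entry, its value is at least

$$
\int_0^\infty\big[1-F(x)+F(x)\Phi(-x/(\theta a))\big]\,dx.
$$

By taking the positive part of the maximum and using a union bound, the old value is at most

$$
\int_0^\infty\big[1-F(x)+3F(x)\Phi(-x/a)\big]\,dx.
$$

The gain is therefore at least $a\int_0^\infty F(az)H(z)\,dz$, where $H(z)=\Phi(-z/\theta)-3\Phi(-z)$. Choose $z_0=z_0(T)>0$ such that $H>0$ on $[z_0,\infty)$. Then

$$
\int_0^\infty F(az)H(z)\,dz\ge F(2az_0)\int_{2z_0}^\infty H(z)\,dz-3\varphi(0)F(az_0).
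$$

Each of the $k$ untouched entries in $(y/2,y]$ has $a/s_j\in[1,\sqrt2]$, so

$$
\frac{F(2az_0)}{F(az_0)}\ge\left(\min_{1\le\alpha\le\sqrt2}\frac{\Phi(2\alpha z_0)}{\Phi(\alpha z_0)}\right)^k.
$$

The minimum exceeds one. The gain is thus positive once $k$ exceeds a constant depending only on $T$, which proves the first assertion. To obtain (5), sum over dyadic intervals and use $\sqrt{b/(1+T)}\le s(b)\le\sqrt b$ for $b\le T$. □

The next two lemmas concern sequences of instances along which

$$
K=\min(M,B)\to\infty.
$$

Write $L=\log K$, and call a quantity *negligible* if it is $O(K^{-p})$ for every $p$. Let $W=\max_js_jZ_j$ and $P(x)=\mathbb P\{W\le x\}$. Define

$$
\psi(z)=\frac{z\varphi(z)}{\Phi(z)},\qquad\Psi(u)=\int_{-\infty}^\infty P(uz)\psi(z)\,dz.
$$

If $s_i>0$, then $P(s_iz)/\Phi(z)=\mathbb P\{W_i\le s_iz\}$. Because $\varphi(y)=\int_y^\infty z\varphi(z)\,dz$ for every real $y$, we obtain

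$$
h_i(s_i)=\Psi(s_i).\tag{6}
$$

The function $\Psi$ depends on the allocation, but not on $i$. Differentiating $\Psi(u)=u^{-1}\int P(x)\psi(x/u)\,dx$ gives

$$
u\Psi'(u)=\int_{-\infty}^\infty P(uz)\psi(z)\big(z^2-2+\psi(z)\big)\,dz.\tag{7}
$$

**LEMMA 4.** *Fix $\epsilon\in(0,1)$, and let $x_\epsilon=\sqrt{2(1-\epsilon)L}$. The optimal value is $(1+o(1))\sqrt{2L}$. Now consider any real allocation with total $B$ that differs from an optimal one in at most two coordinates. Then $P(x_\epsilon)$ is negligible, and*

$$
\Psi(u)\ge c_\epsilon/K,\qquad h_i(u)\ge(1-o(1))\Psi(u),\qquad u\Psi'(u)\le(2+o(1))L\Psi(u).\tag{8}
$$

*These estimates are uniform over such allocations, over $i$, and over $u\in[s(\epsilon L),1]$.*

PROOF. Let $\Lambda(x)=\sum_{j:s_j>0}\Phi(-x/s_j)$. Because $s_j^{-2}=1+1/b_j$, every allocation with total $B$ satisfies, for $x\ge1$,

$$
1-P(x)\le\Lambda(x)\le\tfrac12e^{-x^2/2}\sum_{j:b_j>0}e^{-x^2/(2b_j)}\le e^{-x^2/2}\sum_j\min(1,b_j)\le Ke^{-x^2/2}.\tag{9}
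$$

Thus $\mathbb E[(W-\sqrt{2L})^+]=o(1)$. On the other hand, we can give $\lfloor K/L\rfloor$ alternatives a common admissible amount in $[L-\bar\rho,L]$. The standard estimate $\mathbb E[\max_{j\le k}Z_j]\sim\sqrt{2\log k}$ shows that this achieves $(1-o(1))\sqrt{2L}$, proving the first assertion.

For an optimal allocation, take expectations in

$$
W\le x+(\sqrt{2L}-x)\mathbf 1_{\{W>x\}}+(W-\sqrt{2L})^+,\qquad x=x_{\epsilon/2}.
$$

This gives $\mathbb P\{W>x_{\epsilon/2}\}\to1$, so eventually $\Lambda(x_{\epsilon/2})\ge1/2$. The function $e^{z^2/2}\Phi(-z)$ is decreasing and $s_j\le1$, so $\Lambda(x_\epsilon)\ge K^{\epsilon/2}\Lambda(x_{\epsilon/2})$. Hence

$$
P(x_\epsilon)\le e^{-\Lambda(x_\epsilon)}\le\exp(-K^{\epsilon/2}/2).
$$

Changing two coordinates multiplies $P(x)$ by at most 4 when $x\ge0$. Thus $P(x_\epsilon)$ and $P(0)$ are negligible for all the allocations considered.

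For $x<0$ we have $P(x)\le2P(0)\Phi(x)$. Since $|\psi|$ grows polynomially, the range $z<0$ contributes negligibly to both $\Psi$ and (7).

Let $x_+=\sqrt{2L+2}$. By (9), $P(x_+)\ge1/2$. The range $z>0$ therefore contributes at least $\varphi(x_+/u)/2$ to $\Psi(u)$. Since $x_+^2/(2u^2)\le(L+1)(1+1/(\epsilon L))$, the first bound in (8) follows.

For the second bound, note that $Q_i(x)\ge P(x)-2P(0)$ for $x\ge0$. The range $0\le uz\le x_\epsilon$ contributes negligibly to $\Psi(u)$, and $\Phi(z)=1-o(1)$ uniformly on the range $uz>x_\epsilon$. Now compare with the integral for $h_i$ in Lemma 1.

For the third bound, fix $\eta>0$, and note that $0\le\psi(z)\le2z\varphi(z)\le1$ for $z\ge0$. The range $0\le z\le\sqrt{(2+\eta)L}$ contributes at most $(2+\eta+o(1))L\Psi(u)$ to (7). Larger values of $z$ contribute $O(LK^{-1-\eta/2})=o(\Psi(u))$. Let $\eta\to0$. □

The next lemma supplies a price for measurement effort.

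**LEMMA 5.** *Let $b$ be optimal, and put $S=\sum_jq(b_j)$ and $\nu=V(b)/(2S)$. Suppose that $b_i\le2L$, and obtain $b'$ by replacing $b_i$ with an admissible $y\in[0,2L]$. Then, uniformly in $i$ and $y$,*

$$
V(b')-V(b)\le\nu(y-b_i)+o(1)\,\nu|y-b_i|.
$$

PROOF. By Lemma 3, $S\ge T(B-2J(T)T)$ for every fixed $T$. Hence $B=o(S)$.

We restore the total of $b'$ to $B$ one step at a time. In the continuous problem, choose a step $\delta\le\min(1,B/M)$ that divides $|y-b_i|$. Each intermediate allocation $b''$ lies within $\ell^1$ distance $4L$ of $b$. Since $S\ge\max(K,b_1^2)$,

$$
\sum_jq(b''_j)=S+O\big(L(b_1+L)\big)=(1+o(1))S.
$$

In the rest of this proof, $s_j$ and $h_j$ refer to $b''$.

Suppose that $y<b_i$, so that we must add steps. By Lemma 1 and (3), adding a step to a positive coordinate $j$ gains at least $\delta s_jh_j(s_j)/(2q(b_j''+\delta))$. Average these bounds with weights $q(b''_j+\delta)$ and use Euler's identity. Some coordinate then gains at least

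$$
\frac{\delta V(b'')}{2\sum_{j:b_j''>0}q(b_j''+\delta)}.
$$

There are at most $B/\delta$ positive coordinates, so the sum in the denominator is $\sum_jq(b''_j)+O(B)=(1+o(1))S$. Also $V(b'')\ge V(b')\ge V(b)-1$, and $V(b)\to\infty$. Each step can therefore be chosen to gain at least $(1-o(1))\nu\delta$.

Suppose instead that $y>b_i$. The upper bound in (3) shows in the same way that some coordinate can give up a step at a loss of at most

$$
\frac{\delta V(b'')}{2\sum_{j:b_j''>\delta}q(b_j''-\delta)}.
$$

The sum is again $(1+o(1))S$, because $0\le q(x)-q((x-\delta)^+)\le(1+2\delta)x$. Also $V(b'')\le V(b')\le V(b)+1$. Each step can therefore be chosen to lose at most $(1+o(1))\nu\delta$.

In both cases the final allocation is feasible, so its value is at most $V(b)$. This gives the stated inequality. □

We now prove Theorem 1, treating three regimes.

**Bounded budgets.** Suppose that $B\le T$. In this paragraph and the next, constants may depend on $T$. Take $i\ne j$ with $b_i>0$ and $j<M$, and move a step $\delta\le b_i$ from $i$ to $j$. By (4), (5), and Lemma 2(a) with $U=\{1,\dots,i-1\}$, lowering $b_i$ loses at most $C2^{-i}\delta/\sqrt{b_i}$. After this change, $\sum_{k>j}s_k\le Au$ still holds for all $u\ge s_j$. By (4) and Lemma 2(b) with $D=\{j+1,\dots,M\}$, raising $b_j$ then gains at least $c2^{-j}\delta/\sqrt{b_j+\delta}$. Optimality gives

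$$
4^ib_i\le C4^j(b_j+\delta).
$$

Taking $j=1$ gives $b_i\le CB4^{-i}$ for $i>1$. Taking $i=1$, and using $b_1\ge B/(2J)$ from (5), gives $b_j\ge cB4^{-j}-\delta_0$ for $1<j<M$. Divide by $\rho$ and note that $\hat N/N$ is bounded. This proves (a) and (b) with $m=1$.

**Large budgets with $K\to\infty$.** Let $m$ be the number of entries $b_i$ greater than one. We proceed in four steps.

*Step 1. There are no intermediate entries.* Fix $\epsilon\in(0,1/6]$, and suppose that $b_i\le(1-2\epsilon)L$. Raise $b_i$ to an admissible amount in $[L,L+\bar\rho]$. By (8), this gains at least

$$
\frac{c_\epsilon}{K}\big[s(L)-s((1-2\epsilon)L)\big]\ge\frac{c'_\epsilon}{KL}.
$$

Lemma 5 therefore gives

$$
\nu\ge c_\epsilon/(KL^2).\tag{10}
$$

Suppose also that $b_i>0$. Lemma 5 with $y=0$ gives

$$
\ell_i\ge(1-o(1))\nu b_i.\tag{11}
$$

Next apply Lemma 5 with $y=b_i+\delta$, where $\delta\le\min(b_i,\bar\rho)$. By (3),

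$$
s_ih_i(s_i)\le(2+o(1))\nu q(b_i+\delta)\le(2+o(1))\nu b_i(b_i+2+3\bar\rho).
$$

Split the integral for $\ell_i$ at $x_\epsilon$. Below this point use $Q_i(x)\le2P(x_\epsilon)$, and above it use $\Phi(-z)\le\varphi(z)/z$. We obtain

$$
\ell_i\le s_iP(x_\epsilon)+\frac{s_ih_i(s_i)}{x_\epsilon^2}\le\sqrt{b_i}\,P(x_\epsilon)+\Big(\frac{1-2\epsilon}{1-\epsilon}+o(1)\Big)\nu b_i.
$$

Together with (10) and (11), this gives $\sqrt{b_i}\le C_\epsilon KL^2P(x_\epsilon)$, which is negligible.

Since $\epsilon$ is arbitrary, every entry greater than one is at least $(1-o(1))L$. All other entries are negligible. By (5), so are $\sum_{i>m}b_i$ and $\sum_{i>m}s_i$. In particular, $1\le m\le K$.

*Step 2. The shortlist is measured equally.* Suppose that $b_1-b_m>\delta_0$. Transfer effort continuously from alternative 1 to alternative $m$. The total transferred is $\delta_0$ in the integer problem and $(b_1-b_m)/2$ in the continuous problem. The endpoint is feasible, and $b_1>b_m\ge2L/3$ throughout the interior of the segment.

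At any point of the segment, define $G(x)=\Psi(s(x))s'(x)$, using the function $\Psi$ of the current allocation. By (6), the derivative of $V$ along the segment is $G(b_m)-G(b_1)$. For $x\ge2L/3$, (8) gives

$$
\frac{d\log G(x)}{d\log s(x)}\le(2+o(1))L-(1+4x)<0.\tag{12}
$$

Thus $V$ increases strictly along the segment, contradicting optimality. This proves (a).

*Step 3. The length of the shortlist.* By Step 1, $m\log m\le mL\le(1+o(1))B$. Hence $m\le(1+o(1))B/\log B$. If $m=M$, nothing more is needed, so assume $m<M$.

Now (10) applies. Since $\nu\le V(b)/(2B)$, it gives $K\le B=O(KL^3)$. Hence $L\sim\log B$.

Let $\beta=b_m/L$. We know that $\beta\ge1-o(1)$, and we claim that $\beta\to1$. Otherwise, $\beta\ge1+\eta$ along a subsequence, for some $\eta>0$. For $j\le m$, Step 2 gives $0\le\log(s_j/s_m)=O(L^{-2})$, so $\Psi(s_j)\le(1+o(1))\Psi(s_m)$ by (8). Euler's identity and $S\ge mb_m^2$ then give

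$$
\nu\le(1+o(1))\frac{\Psi(s_m)}{2\beta^2L^2}.
$$

For $\epsilon L\le x\le L$, we have $\log(s_m/s(x))\le\tfrac12(1/x-1/b_m)$. Integrating the third bound in (8) and applying the second gives

$$
h_{m+1}(s(x))\ge(1-o(1))\Psi(s_m)e^{1/\beta-L/x}.
$$

On this range $s'(x)\sim1/(2x^2)$. Raising $b_{m+1}$ to an admissible amount in $[L,L+\bar\rho]$ therefore gains at least

$$
\int_{\epsilon L}^Lh_{m+1}(s(x))s'(x)\,dx\ge(1-o(1))\frac{\Psi(s_m)}{2L}\,e^{1/\beta}\big(e^{-1}-e^{-1/\epsilon}\big).
$$

By Lemma 5, this gain is at most $(1+o(1))\nu L$. Hence

$$
\beta^2e^{1/\beta}\big(e^{-1}-e^{-1/\epsilon}\big)\le1+o(1).
$$

The function $\beta^2e^{1/\beta-1}$ equals one at $\beta=1$ and is strictly increasing for $\beta\ge1$. Taking $\epsilon$ small gives a contradiction.

Thus $b_m\sim L$, which gives $m\sim B/L$ and $S\sim BL$. This proves (c). With Lemma 4, it also gives

$$
\nu^{-2}\sim2B^2\log B.\tag{13}
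$$

*Step 4. The tail.* Let $i>m$ and $b_i>0$. By (5) with $T=1$, and because $ms_i$ is negligible, $\sum_{j<i}s_i/s_j\le A(1)+1$ eventually. Lemma 2(a) and (11) give

$$
\nu b_i/2\le\ell_i\le s_ih_i(s_i)\le C2^{-i}\sqrt{b_i}.
$$

Hence $b_i\le C4^{-i}\nu^{-2}$.

Now let $m<i<M$. By (4), (5), and Lemma 2(b), adding a step to $b_i$ gains at least $c2^{-i}\delta/\sqrt{b_i+\delta}$. Lemma 5 bounds this gain by $2\nu\delta$. Hence $b_i\ge c4^{-i}\nu^{-2}-\delta_0$. Dividing by $\rho$ and using (13) proves (b). The constants do not depend on the sequence of instances.

**Large budgets with $M$ fixed.** The optimal value tends to $\mathbb E[\max_{j\le M}Z_j]$. Since $V$ is continuous and strictly increasing in each $s_j\in[0,1]$, every entry of an optimal allocation tends to infinity. Thus $m=M$ eventually.

Along the segment in Step 2, all $s_j$ tend to one uniformly. By dominated convergence in (7) and in the definition of $\Psi$, the ratio $u\Psi'(u)/\Psi(u)$ stays bounded for $u$ near one. The limiting value of $\Psi(1)$ is positive by (6). The logarithmic derivative in (12) is therefore negative between $b_M$ and $b_1$, and Step 2 again proves (a). Parts (b) and (c) are immediate.

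Every sequence of instances with $B\to\infty$ has a subsequence along which either $M$ is fixed or $K\to\infty$. Hence (c) holds uniformly, and (a) and (b) hold for all $B$ above some constant $B_0$. The bounded case, with $T=B_0$, completes the proof. □

### Proof of Theorem 2

By the preceding proof, $m\sim B/\log B$ and $L\sim\log B$. Let $a_k=\mathbb E[\max(0,Z_1,\dots,Z_k)]$, so that $w_k=a_ks(B/k)$ for $k<M$.

*Parts (a) and (b).* Consider allocations that give a total $t\le3^{-m}$ to the last $M-m$ alternatives and divide $B-t$ equally among the first $m$. By Theorem 1, the optimal allocation eventually has this form. Let

$$
s_0=s((B-t)/m),\qquad X=s_0\max_{j\le m}Z_j,\qquad Y=\max_{j>m}s_jZ_j.
$$

Conditioning on $Y$ gives

$$
V=\mathbb E[X^+]+\mathbb E\int_0^Y\Phi(x/s_0)^m\,dx,
$$

where the integral is oriented when $Y<0$. Since $s_0\to1$, eventually $|2\Phi(x/s_0)-1|\le|x|$ for all $x$. It follows that $|(2\Phi(x/s_0))^m-1|\le m|x|e^{m|x|}$. Also $ms_j\le1$ for $j>m$, so

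$$
\mathbb E\big[Y^2e^{m|Y|}\big]\le\sum_{j>m}s_j^2\,\mathbb E\big[Z_j^2e^{|Z_j|}\big]=O(t).
$$

The second term of $V$ is therefore $2^{-m}(\mathbb E[Y]+O(mt))$. The first is

$$
a_ms((B-t)/m)=w_m-(1+o(1))\nu_0t,\qquad\nu_0=\frac{a_ms'(B/m)}m\sim\frac1{B\sqrt{2\log B}}.
$$

Let $\tau^2=\sum_{j>m}s_j^2=(1+o(1))t$. Since $m2^{-m}=o(\nu_0)$, we have, uniformly over these allocations,

$$
V-w_m=2^{-m}\mathbb E[Y]-(1+o(1))\nu_0\tau^2.\tag{14}
$$

If $m=M-1$, then $\mathbb E[Y]=0$, and optimality forces $\tau=0$. This proves (a).

If $m\le M-2$, write $\mathbb E[Y]=\alpha\kappa\tau$ with $0\le\alpha\le1$, and write $\tau=\xi\kappa2^{-m}/(2\nu_0)$. Then (14) becomes

$$
V-w_m=\frac{\kappa^24^{-m}}{4\nu_0}\big[2\alpha\xi-(1+o(1))\xi^2\big].
$$

A rescaled maximizer of (2) achieves $\alpha=\xi=1$, and it eventually satisfies $t\le3^{-m}$. The bracket is thus at least $1-o(1)$ for the optimal allocation. This forces $\xi\to1$ and $\alpha\to1$. Consequently,

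$$
t\sim\frac{\kappa^24^{-m}}{4\nu_0^2},\qquad v^*-w_m\sim\frac{\kappa^24^{-m}}{4\nu_0}.
$$

Divide the first relation by $B$ and the second by $v^*\sim\sqrt{2\log B}$ to obtain (b).

*Part (c).* Let $\zeta_k=a_k^2/(a_{k+1}^2-a_k^2)$. We first show that

$$
\zeta_{k+1}-\zeta_k\ge2\quad\text{for all large }k.\tag{15}
$$

The differences $a_{k+1}-a_k=\int_0^\infty\Phi^k(1-\Phi)\,dx$ decrease in $k$, so the ratios $a_{k+1}/a_k$ decrease. Let $R=(1-\Phi)/\varphi$ be Mills' ratio, which decreases strictly to zero. Integration by parts gives

$$
y_k:=(k+1)(a_{k+1}-a_k)=\int_0^\infty|R'|\Phi^{k+1}\,dx-R(0)2^{-k-1}.
$$

Therefore

$$
y_k-y_{k+1}=\int_0^\infty|R'|\Phi^{k+1}(1-\Phi)\,dx-R(0)2^{-k-2}.
$$

This is positive for large $k$, because the integral over $[1,2]$ is at least $c\Phi(1)^k$. It follows that

$$
\frac{\zeta_k}{k+1}=\frac{a_k}{y_k(1+a_{k+1}/a_k)}
$$

eventually increases to infinity, which proves (15).

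Put $\tilde w_k=a_ks(B/k)$. This equals $w_k$ for $k<M$, and $0\le\tilde w_M-w_M\le2^{-M}$, which is negligible. By (a) and (b), both $\tilde w_m$ and $\tilde w_{m^*}$ are within a negligible amount of $\max_{k\le M}\tilde w_k$. This maximum tends to infinity, while $\tilde w_k\le a_k\min(1,\sqrt{B/k})$. Hence $m^*\to\infty$, and eventually $m^*\le B^2$.

Suppose that $|m-m^*|\ge2$ along a subsequence, and label these two indices $k_1<k_2$. We have

$$
\frac{\tilde w_{k+1}^2}{\tilde w_k^2}=\frac{1+1/\zeta_k}{1+1/(B+k)}.
$$

Up to a negligible error, this ratio is at most one at $k=k_1$ and at least one at $k=k_2-1$. Since $B+k_2$ is bounded by a power of $K$, we conclude that

$$
\zeta_{k_1}-k_1\ge B-o(1),\qquad\zeta_{k_2-1}-(k_2-1)\le B+o(1).
$$

Because $k_2-1>k_1$, this contradicts (15). □
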